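\documentclass[10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\Top}{\operatorname{Top}}

\begin{document}
\title{The sharp signal boundary for double sparse support recovery\\ at every restricted isometry constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact support recovery in double sparse linear regression with a fixed design and sub-Gaussian noise. Liu, Li, Zhang and Yin gave element-wise and group-wise signal conditions for this task, up to constants, under a double sparse restricted isometry property. We find the boundary with its exact leading constant for every fixed isometry constant $\delta\in(0,1)$. Above the boundary, the support can be recovered on every standardized design that has the isometry property at a large constant multiple of the sparsity. Below it, there are such designs on which every selector fails with probability tending to one. The boundary is set by three configurations: isolated variables, variables correlated with the rest of the support, and cancelling pairs. We also give a polynomial-time hard thresholding algorithm that attains the order of the boundary for fixed $\delta$. It removes one term from each of the two earlier signal conditions.
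\end{abstract}

\section{Introduction}
Suppose that we observe
\begin{equation}\label{model}
Y=X\beta^*+\sigma\xi\in\mathbb R^n ,
\end{equation}
where $X\in\mathbb R^{n\times p}$ is fixed and $\mathbf E e^{\langle v,\xi\rangle}\le e^{\|v\|^2/2}$ for all $v$. The $p=md$ variables form disjoint groups $G_1,\dots,G_m$ of size $d$. The double sparse space $\Theta(s,s_0)$ of \cite{CZZ} consists of the vectors with at most $s$ nonzero groups and at most $ss_0$ nonzero entries. For $0<a\le b$, put
\[
\Theta_{a,b}=\bigl\{\beta\in\Theta(s,s_0):\ |\beta_i|\ge a\text{ if }\beta_i\ne0,\quad \|\beta_{G_j}\|\ge b\text{ if }\beta_{G_j}\neq0\bigr\}.
\]
We ask for which $(n,a,b)$ the support $S^*$ of every $\beta^*\in\Theta_{a,b}$ can be recovered exactly.

\subsection{Related work}
\paragraph{Double sparse model}
Minimax estimation rates were obtained in \cite{CZZ,LZY,ZLLY}. Our starting point is the work of Liu, Li, Zhang and Yin \cite{LLZY}. Under a double sparse restricted isometry property (DSRIP) with constant $\delta$, their Theorem 2 shows that two-stage iterative hard thresholding (IHT) recovers $S^*$ when
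\begin{equation}\label{old}
n\ge C_\delta\,\sigma^2\max\left\{\frac{\log(sd)+s_0^{-1}\log m}{a^2},\ \frac{\log m+s_0\log(sd)}{b^2}\right\},
\end{equation}
where $C_\delta$ grows like $(1-\delta)^{-4}$. They prove lower bounds of the same order on two spaces, each of which imposes only one of the two signal constraints, and they do not pursue exact constants. More recently, Zhang, Liu and Yang \cite{ZLY} proved selection consistency for double sparse models on correlated designs. They use code-length penalties and separation conditions with unspecified constants.

\paragraph{Support recovery}
Exact constants are known for sparse and group sparse sequence models \cite{BNST,BMNT}, and sharp results are available for Gaussian designs \cite{NT}. Ndaoud \cite{N} obtained sharp results for IHT in the limit $\delta\to0$. For correlations that do not vanish, Jin, Zhang and Zhang \cite{JZZ} and Ke and Wang \cite{KW} computed Hamming error exponents for random, element-wise sparse supports and structured Gram matrices. The idea that small correlated clusters and signal cancellation govern selection comes from this line of work, as does the use of two-by-two blocks as hard designs. Gao and Aragam \cite{GA} study rates and computational barriers under general dependence. These results leave the following question open.
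\begin{quote}
If a standardized design is known only to satisfy DSRIP with a fixed constant $\delta$, exactly how strong must the element-wise and group-wise signals be?
\end{quote}

\subsection{Main contribution}
Let $n_0=\sigma^2\max\{a^{-2}\log(sd),\,b^{-2}\log m\}$. In \eqref{nstar} we define an explicit quantity $n^*$, which satisfies
\begin{equation}\label{order}
\frac{n_0}{1-\delta}\le n^*\le\frac{24\,n_0}{1-\delta}.
\end{equation}
\begin{enumerate}
\item For every fixed $\delta\in(0,1)$, $n^*$ is the sharp threshold. If $n\ge(1+\varepsilon)n^*$, exact recovery is possible on every design in the class (Theorem~\ref{upper}). If $n\le(1-\varepsilon)n^*$, it is impossible on some design in the class (Theorem~\ref{lower}).
\item A one-stage polynomial-time algorithm has the oracle properties once $n\ge C_\delta n_0$ (Theorem~\ref{iht}). Thus the terms $s_0^{-1}\log m$ and $s_0\log(sd)$ can both be deleted from \eqref{old}.
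\end{enumerate}
The exact constant comes at a price. The selector of Theorem~\ref{upper} is not polynomial-time, and it needs DSRIP at a multiple of the sparsity that depends on $\varepsilon$. Theorem~\ref{iht} has neither limitation. Table~\ref{tab} compares the results.

\begin{table}[h]
\centering
\caption{Exact recovery over $\Theta_{a,b}$ under DSRIP.}\label{tab}
\begin{tabular}{llcc}
\hline
&Sample size&Exact constant&Polynomial time\\\hline
Theorem 2 of \cite{LLZY}&Equation \eqref{old}&no&yes\\
Theorem~\ref{iht}&$C(1-\delta)^{-4}n_0$&no&yes\\
Theorems~\ref{upper} and \ref{lower}&$(1\pm\varepsilon)n^*$&yes&no\\\hline
\end{tabular}
\end{table}

\subsection{Organization}
Section~\ref{sec:up} gives the sufficient conditions, Section~\ref{sec:low} the matching lower bound, and Section~\ref{sec:con} some open questions. The proofs are in Appendices~\ref{appA}--\ref{appC}.

\subsection{Notations and preliminaries}
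The integers $s,s_0$ satisfy $1\le s\le m$ and $2\le s_0\le d$. We write
\[
k=ss_0,\qquad \ell=\log(sd).
\]
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The vector $u_A$ equals $u$ on $A$ and zero elsewhere. The projection onto the span of the columns of $X$ indexed by $A$ is $P_A$. Let $\cS_L$ be the family of subsets of $[p]$ that meet at most $Ls$ groups and have at most $Lk$ elements. The oracle estimator $\tilde\beta^*$ is the least squares fit on $S^*$.

\begin{definition}[DSRIP \cite{LZY,LLZY}]
We write $X\in\cX(L,\delta)$ if every column of $X$ has norm $\sqrt n$ and
\[
n(1-\delta)\|u\|^2\le\|Xu\|^2\le n(1+\delta)\|u\|^2
\]
for every $u$ whose support belongs to $\cS_L$.
\end{definition}

Put $h(D,x)=x\log(1+D/x)$ and $h(D,0)=0$. This function is increasing and concave in $x$, hence subadditive. For $C\ge1$,
\begin{equation}\label{hfacts}
\log\binom Dx\le h(D,x)+x,\qquad h(CD,x)\le h(D,x)+x\log C,\qquad h(D,x)\le D\wedge\sqrt{Dx}.
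\end{equation}
Also $h(d,x)\le2x\ell$ for $x\ge1$.

\section{Sufficient signal conditions and oracle properties}\label{sec:up}
\subsection{One-stage algorithm: the optimal order}
Fix an integer $J\ge1$ and a failure probability $\psi\in(0,1)$. Define
\[
\phi=1-\delta-(1+\delta)\frac{\sqrt{2J-1}}{2J},\qquad \lambda=\frac{6\sigma}{\phi\sqrt n},\qquad \ell_\psi=\log\frac{8sd}{\psi}.
\]
Let $g(S)$ be the number of groups that meet $S$. Starting from $\beta^0=0$, iterate
\begin{equation}\label{alg}
\begin{aligned}
z^t&=\beta^t+\frac{X^\top(Y-X\beta^t)}{(1+\delta)n},\\
S^{t+1}&\in\operatorname*{argmax}_{S\in\cS_J}\bigl\{\|z^t_S\|^2-\lambda^2(|S|\ell_\psi+g(S)\log m)\bigr\},\qquad \beta^{t+1}=z^t_{S^{t+1}}.
\end{aligned}
\end{equation}
After sorting each group, the maximizer is found in $O(J^2psk)$ operations by dynamic programming over the numbers of groups and elements used, as in \cite{XYY}.

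\begin{theorem}[Convergence to the oracle estimator]\label{iht}
Let $X\in\cX(2J,\delta)$, $\phi>0$ and $\beta^*\in\Theta_{a,b}$, where
\[
a\ge68\,\phi^{-2}\sigma\sqrt{\ell_\psi/n},\qquad b\ge68\,\phi^{-2}\sigma\sqrt{(\log m)/n}.
\]
With probability at least $1-\psi$, we have $\|\beta^t-\tilde\beta^*\|^2\le(1-\phi/2)^t\|\tilde\beta^*\|^2$ for all $t$, and $S^t=S^*$ for all $t>(2/\phi)\log(1+\|Y\|^2/\sigma^2)$.
\end{theorem}

\begin{remark}[The order of DSRIP]
Take $J=1\vee\lfloor\frac12+8\delta^2/(1-\delta)^2\rfloor$. Then $(1+\delta)/(1-\delta)\le1+\frac12\sqrt{2J+1}$, which gives $\phi\ge(1-\delta)/15$. For $\delta\ge1/5$, the design assumption of \cite[Theorem 2]{LLZY} implies $X\in\cX(2J,\delta)$. For $\delta<1/5$ we have $J=1$, so DSRIP is used only at twice the true sparsity.
\end{remark}

\subsection{The sharp boundary: oracle properties}
The boundary is built from three types of \emph{atoms}. An atom of type $\alpha$ occupies $c_\alpha$ coordinates. A fraction $\kappa_\alpha$ of its squared norm is visible in the data. A group can offer of the order of $d_\alpha$ positions for it.
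\begin{center}
\begin{tabular}{clccc}
\hline
$\alpha$&Atom&$\kappa_\alpha$&$c_\alpha$&$d_\alpha$\\\hline
1&an isolated variable&$1$&1&$d$\\
2&a variable correlated with the rest of the support&$1-\delta^2$&1&$s_0$\\
3&a cancelling pair&$1-\delta$&2&$d$\\\hline
\end{tabular}
\end{center}
A \emph{pattern} is a nonzero vector $r\in\mathbb Z_{\ge0}^3$ that counts the atoms of each type in a group. Its size is $|r|=\sum_\alpha c_\alpha r_\alpha$. Its entropy and energy are
\begin{align*}
H(r)&=\log m+\sum_\alpha h(d_\alpha,r_\alpha),\\
\cE(r)&=\min\Bigl\{\sum_\alpha\kappa_\alpha x_\alpha:\ x_\alpha\ge c_\alpha r_\alpha a^2,\ \ \sum_\alpha x_\alpha\ge b^2,\ \ x_\alpha=0\text{ if }r_\alpha=0\Bigr\}.
\end{align*}
Fix a constant $\Lambda\ge0$. Let $\mathcal R$ be the set of patterns with $|r|\le k$, except that $(0,1,0)$ is omitted when $s_0\le\Lambda\log(em)$. Define
\begin{equation}\label{nstar}
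\begin{gathered}
n_e=\sigma^2\max_{\alpha}\frac{\bigl(\sqrt{2\log(sd_\alpha)}+\sqrt{2\log k}\bigr)^2}{\kappa_\alpha c_\alpha a^2},\qquad
n_g=\sigma^2\max_{r\in\mathcal R}\frac{\bigl(\sqrt{2H(r)}+\sqrt{2\log s}\bigr)^2}{\cE(r)},\\
n^*=n^*(a,b)=n_e\vee n_g .
\end{gathered}
\end{equation}
If $b^2\ge2a^2$, the pattern $(0,0,1)$ dominates $(0,1,0)$, and $\Lambda$ plays no role.

Call $\beta$ \emph{admissible} if $\beta\in\Theta_{a,b}$ for some $(a,b)$ with $n\ge(1+\varepsilon)n^*(a,b)$.

\begin{proposition}[Disjoint acceptance regions]\label{regions}
For $\delta,\varepsilon\in(0,1)$ and $\Lambda\ge0$ there are constants $L,N_0,c>0$ with the following property. If $sd\ge N_0$ and $X\in\cX(L,\delta)$, there are open sets $\cN(S)\subseteq\mathbb R^n$, $S\in\cS_1$, such that:
\begin{enumerate}
\item $\mathbf P\{\xi\notin\cN(S)\}\le(sd)^{-c}$ for every noise law allowed in \eqref{model};
\item $X\beta+\sigma\cN(S)$ and $X\beta'+\sigma\cN(S')$ are disjoint whenever $\beta,\beta'$ are admissible with supports $S\ne S'$.
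\end{enumerate}
\end{proposition}

Let $\hat S$ be the support $S$ of any admissible $\beta$ with $Y\in X\beta+\sigma\cN(S)$, and let $\hat S=\emptyset$ if there is none. By the proposition, this is a well-defined measurable selector. It does not use $a$ or $b$. The next theorem follows at once.

\begin{theorem}[Exact support recovery]\label{upper}
With the constants of Proposition~\ref{regions}, let $sd\ge N_0$ and $X\in\cX(L,\delta)$. Whenever $n\ge(1+\varepsilon)n^*(a,b)$,
\[
\sup_{\beta^*\in\Theta_{a,b}}\mathbf P(\hat S\ne S^*)\le(sd)^{-c}.
\]
\end{theorem}

On the event $\hat S=S^*$, the groups are also recovered, and the least squares fit on $\hat S$ equals $\tilde\beta^*$. As $sd\to\infty$, this fit therefore inherits the high-probability error bounds and the limit laws of the oracle estimator, including the normal limit in \cite[Theorem 3]{LLZY}.

\begin{remark}[Interpretation of the boundary]
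The element-wise term is
\[
n_e=\frac{\sigma^2}{a^2}\max\left\{\frac{\bigl(\sqrt{2\log(sd)}+\sqrt{2\log(ss_0)}\bigr)^2}{1\wedge2(1-\delta)},\ \frac{8\log(ss_0)}{1-\delta^2}\right\}.
\]
Suppose that $b/a\to\infty$, $b^2\le ka^2$ and $\log(b/a)=o(\ell)$. Then
\[
n^*\sim n_e\vee\max_\alpha\frac{2\sigma^2}{\kappa_\alpha}\left(\frac{\log m}{b^2}+\frac{\log d_\alpha}{c_\alpha a^2}\right).
\]
Indeed, $(\log s)/b^2=o(\ell/a^2)$ is negligible. Every feasible $x$ satisfies $H(r)\le\sum_\alpha x_\alpha\{b^{-2}\log m+\log(1+d_\alpha)/(c_\alpha a^2)\}$, and $\lfloor b^2/(c_\alpha a^2)\rfloor$ atoms of a single type attain this bound to the required accuracy.

Correlation thus affects the two levels differently. If $\delta\le1/2$ and $\log k$ is a small enough fraction of $\ell$, then $n_e$ has the same value as at $\delta=0$. The term $(\log m)/b^2$, in contrast, is inflated by $1/(1-\delta)$ for every $\delta$.
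\end{remark}

\section{Minimax lower bounds of exact support recovery}\label{sec:low}
In this section $\xi\sim N(0,I_n)$, and $m,d,s,s_0,a,b,\sigma$ may depend on $n$.

\begin{theorem}[Necessity of the boundary]\label{lower}
Fix $\delta,\varepsilon\in(0,1)$, $\Lambda\ge0$ and $L\ge1$. Assume that $s\ge2$, $s_0\ge4$, $sd\to\infty$ and
\begin{equation}\label{rich}
s\log(em/s)+ss_0\log(ed/s_0)=o(n).
\end{equation}
Assume also that either $s_0\le\Lambda\log(em)$ for all $n$, or $s_0/\log(em)\to\infty$. If $n\le(1-\varepsilon)n^*$, then for large $n$ there are designs $X\in\cX(L,\delta)$ for which
\[
\inf_{\hat S}\sup_{\beta^*\in\Theta_{a,b}}\mathbf P(\hat S\ne S^*)\to1 .
\]
\end{theorem}

Every sequence has a subsequence of one of the two kinds, for a suitable $\Lambda$. In particular, no assumption on $s_0/\log(em)$ is needed when $b^2\ge2a^2$. Condition \eqref{rich} serves only to fit the hard designs into $n$ rows, and it allows $p\gg n$.

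\begin{remark}[Relation to the earlier lower bounds]
Our upper bounds do not contradict Theorems 5 and 6 of \cite{LLZY}. The vectors that produce the term $s_0^{-1}\log m$ there have group norms below the group-wise scale in $n_0$. Those that produce $s_0\log(sd)$ have entries below the element-wise scale. Neither term is necessary once both constraints are imposed.
\end{remark}

\section{Conclusion and discussion}\label{sec:con}
Theorems~\ref{upper} and \ref{lower} identify the worst-case threshold over standardized DSRIP designs, and show that no configuration is harder than those built from the three atoms. We have not shown that the constant is attainable in polynomial time. We also do not know the smallest $L$ for which Theorem~\ref{upper} holds. Both of our procedures use $\sigma$, $\delta$, $s$ and $s_0$, and adaptation to these quantities remains open.

\begin{thebibliography}{99}\small
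\bibitem{BC} A. Barron and T. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1991.
\bibitem{BMNT} C. Butucea, E. Mammen, M. Ndaoud and A. Tsybakov. Variable selection, monotone likelihood ratio and group sparsity. \emph{Ann. Statist.} 51, 2023.
\bibitem{BNST} C. Butucea, M. Ndaoud, N. Stepanova and A. Tsybakov. Variable selection with Hamming loss. \emph{Ann. Statist.} 46, 2018.
\bibitem{CZZ} T. Cai, A. Zhang and Y. Zhou. Sparse group Lasso: optimal sample complexity, convergence rate, and statistical inference. \emph{IEEE Trans. Inform. Theory} 68, 2022.
\bibitem{DS} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol. 1, 2001.
\bibitem{GA} M. Gao and B. Aragam. Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.
\bibitem{HKZ} D. Hsu, S. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} 17, 2012.
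\bibitem{JTK} P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NeurIPS}, 2014.
\bibitem{JZZ} J. Jin, C.-H. Zhang and Q. Zhang. Optimality of graphlet screening in high dimensional variable selection. \emph{J. Mach. Learn. Res.} 15, 2014.
\bibitem{KW} Z. T. Ke and L. Wang. A comparison of Hamming errors of representative variable selection methods. arXiv:2203.15075.
\bibitem{KlW} D. Kleitman and K. Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.} 41, 1982.
\bibitem{LZY} Z. Li, Y. Zhang and J. Yin. Estimating double sparse structures over $\ell_u(\ell_q)$-balls: minimax rates and phase transition. \emph{IEEE Trans. Inform. Theory} 70, 2024.
\bibitem{LB} H. Liu and R. Foygel Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. \emph{Inf. Inference} 9, 2020.
\bibitem{LLZY} S. Liu, Z. Li, Y. Zhang and J. Yin. Exact recovery in the double sparse model: sufficient and necessary signal conditions. arXiv:2501.04551.
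\bibitem{N} M. Ndaoud. Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236.
\bibitem{NT} M. Ndaoud and A. Tsybakov. Optimal variable selection and adaptive noisy compressed sensing. \emph{IEEE Trans. Inform. Theory} 66, 2020.
\bibitem{XYY} S. Xiang, T. Yang and J. Ye. Simultaneous feature and feature group selection through hard thresholding. \emph{KDD}, 2014.
\bibitem{ZLLY} Y. Zhang, Z. Li, S. Liu and J. Yin. A minimax optimal approach to high-dimensional double sparse linear regression. \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem{ZLY} Y. Zhang, W. Liu and Y. Yang. A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618.
\end{thebibliography}

\appendix
\section{Proof of the oracle properties}\label{appA}
\subsection{Some abbreviations and preliminaries}
The lower bound in \eqref{order} comes from $\alpha=3$ and $r=(0,0,1)$. The upper bound follows from $\log k\le\ell$, from $\log s\le H(r)\le\log m+2|r|\ell$, and from $\cE(r)\ge(1-\delta)(b^2\vee|r|a^2)$.

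In Appendices~\ref{appA} and \ref{appC} we replace $(X,\beta,Y)$ by $(X/\sqrt n,\sqrt n\beta/\sigma,Y/\sigma)$, and rescale $a,b,\lambda$ in the same way as $\beta$. The columns then have unit norm and $Y=X\beta^*+\xi$. Put $\Phi=X^\top X-I$, and let $\Phi_{iA}$ be row $i$ restricted to $A$. The diagonal of $\Phi$ is zero. For $X\in\cX(L,\delta)$ and $U\in\cS_L$ we have $\|\Phi_{UU}\|\le\delta$. Since $(1+x)^{-1}\le(1-x)/(1-\delta^2)$ for $|x|\le\delta$, we get the Kantorovich-type bound
\begin{equation}\label{kant}
(I+\Phi_{UU})^{-1}\preceq(I-\Phi_{UU})/(1-\delta^2).
\end{equation}

For $S\in\cS_1$, let $g_S(T)$ count the groups that meet $T$ but not $S$. Put $x=sde^{-y}$. Factorizing over groups gives
\begin{equation}\label{sum}
\sum_{T\subseteq[p]}e^{-y|T|}m^{-g_S(T)}\le(1+e^{-y})^{sd}\Bigl(1+\frac{(1+e^{-y})^d-1}{m}\Bigr)^m\le\exp(x+e^x-1).
\end{equation}

\subsection{Proof of Theorem~\ref{iht}}
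We centre the iteration at the oracle estimator, as in \cite{LLZY}, and use the enlarged-sparsity argument of \cite{JTK,LB}. Write $\theta=\tilde\beta^*$ and $\zeta=X^\top(Y-X\theta)=X^\top(I-P_{S^*})\xi$, so that $\zeta_{S^*}=0$. Put $\omega(F)=|F|\ell_\psi+g_{S^*}(F)\log m$.

\textbf{Step 1 (The noise event).}
Theorem 2.1 of \cite{HKZ} implies $\mathbf P\{\|A\xi\|^2>\|A\|^2(2\operatorname{rank}A+3x)\}\le e^{-x}$ for every matrix $A$ and $x>0$. Take $x=\omega(F)$ and use \eqref{sum} and $\ell_\psi>2$. With probability at least $1-\psi/2$,
\[
\|\zeta_F\|^2\le8\,\omega(F)\quad\text{for all }F\in\cS_J\text{ disjoint from }S^*.
\]
Each $\theta_i-\beta_i^*$ is sub-Gaussian with variance proxy $(1-\delta)^{-1}$. So, with probability at least $1-2ke^{-\ell_\psi}\ge1-\psi/4$, we have $|\theta_i|\ge|\beta_i^*|/2$ for all $i$. We work on these two events.

\textbf{Step 2 (Two comparisons).}
Write $z=z^t$, $S=S^{t+1}$, $F=S\setminus S^*$ and $D=S^*\setminus S$. Comparing $S$ with $S\cap S^*$ in \eqref{alg} gives $\|z_F\|^2\ge\lambda^2\omega(F)$. Hence
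\begin{equation}\label{c1}
\|\zeta_F\|\le\phi\|z_F\|/2 .
\end{equation}
Keep the $(J-1)s$ groups on which $z_F$ has the largest norm, and in them the $(J-1)k$ largest entries of $z_F$. The resulting set $F'\subseteq F$ satisfies $\|z_{F'}\|^2\ge(1-1/J)^2\|z_F\|^2$ and $S^*\cup F'\in\cS_J$. Let $g_D$ count the true groups missed by $S$. Then $|D|\le4\|\theta_D\|^2/a^2$ and $g_D\le4\|\theta_D\|^2/b^2$. Comparing $S$ with $S^*\cup F'$ gives
\begin{equation}\label{c2}
\|z_D\|^2\le\frac{2J-1}{J^2}\|z_F\|^2+\lambda^2(|D|\ell_\psi+g_D\log m)\le\frac{2J-1}{J^2}\|z_F\|^2+\frac{\phi^2}{16}\|\theta_D\|^2 .
\end{equation}

\textbf{Step 3 (Contraction).}
Put $u^t=\beta^t-\theta$, $f(v)=\|Y-Xv\|^2$ and
\[
\bar f(v)=f(v)+(1+\delta)\|v-\beta^t\|^2-\|X(v-\beta^t)\|^2=(1+\delta)\|v-z\|^2+\text{const}.
\]
DSRIP gives $f(\beta^{t+1})\le\bar f(\beta^{t+1})$ and $\bar f(\theta)\le f(\theta)+2\delta\|u^t\|^2$. Expanding the squares,
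\begin{align*}
\bar f(\beta^{t+1})-\bar f(\theta)&=(1+\delta)\{2\langle\theta_D,z_D\rangle-\|u^{t+1}\|^2\},\\
f(\beta^{t+1})-f(\theta)&\ge(1-\delta)\|u^{t+1}\|^2-2\langle\zeta_F,z_F\rangle .
\end{align*}
Therefore $\|u^{t+1}\|^2\le\delta\|u^t\|^2+(1+\delta)\|\theta_D\|\|z_D\|+\|\zeta_F\|\|z_F\|$. Insert \eqref{c1} and \eqref{c2}, and use $\|\theta_D\|^2+\|z_F\|^2\le\|u^{t+1}\|^2$. This gives $(\delta+\phi/2)\|u^{t+1}\|^2\le\delta\|u^t\|^2$, which implies the stated rate.

Every selected entry has magnitude at least $\lambda\sqrt{\ell_\psi}$, since otherwise deleting it would improve \eqref{alg}. The same lower bound holds for $|\theta_i|$, $i\in S^*$. Hence $S^t=S^*$ once $\|u^t\|<\lambda\sqrt{\ell_\psi}$. The iteration count follows from $\|\theta\|^2\le\|Y\|^2/(1-\delta)$. \qed

\subsection{Proof of Proposition~\ref{regions}}
For distinct $S,S'\in\cS_1$ and $\emptyset\neq R\subseteq S\triangle S'$, write
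\[
U=S\cup S',\qquad\Omega=(I+\Phi_{UU})^{-1},\qquad\Pi_{U,R}=P_U-P_{U\setminus R}.
\]
The range of $\Pi_{U,R}$ consists of the vectors $X\Omega w$ with $w$ supported on $R$. Put
\[
\omega(S,S')=|S\triangle S'|\,\ell+\{g_S(S')+g_{S'}(S)\}\log m .
\]
A \emph{cost function} is a map $K$ from subsets of $[p]$ to $[0,\infty]$ with $\sum_Re^{-K(R)}\le1$. Such weights are standard in model selection \cite{BC,ZLY}. Here each candidate support has its own cost function.

\begin{lemma}[Separation]\label{sep}
There is $\gamma_0=\gamma_0(\delta,\varepsilon,\Lambda)\in(0,1)$ such that, for $L$ and $\ell$ large enough, there are cost functions $K_S$, $S\in\cS_1$, with the following property. Let $\beta,\beta'$ be admissible with supports $S\ne S'$. Put $F=S'\setminus S$ and $\Delta=\beta'-\beta$, and assume that $W:=\|\Delta_F\|^2\ge\|\Delta_{S\setminus S'}\|^2$. Then some nonempty $R\subseteq F$ satisfies
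\[
\|\Pi_{U,R}X\Delta\|\ge\sqrt{2K_S(R)}+\sqrt{2K_{S'}(R)}+\gamma_0\sqrt W .
\]
\end{lemma}

\begin{lemma}[Noise]\label{noise}
Fix $\rho\in(0,1)$, $S\in\cS_1$ and a cost function $K_S$. Let $\cN(S)$ be the set of $z$ such that
\[
\|\Pi_{U,R}z\|<(1+\rho)\sqrt{2K_S(R)}+\rho\sqrt{\omega(S,S')}
\]
for all $S'\in\cS_1\setminus\{S\}$ and all nonempty $R\subseteq S\triangle S'$. If $L$ and $\ell$ are large enough in terms of $(\rho,\delta)$, then $\mathbf P\{\xi\notin\cN(S)\}\le(sd)^{-c}$ with $c=c(\rho,\delta)>0$.
\end{lemma}

Lemma~\ref{noise}, proved in Appendix~\ref{appC}, says that the choice of the tested set $R$ is paid for in full, while the choice of the competitor $S'$ is almost free.

Take $\rho=\gamma_0/6$. Suppose that $X\beta+z=X\beta'+z'$ with $z\in\cN(S)$ and $z'\in\cN(S')$. By symmetry we may assume that Lemma~\ref{sep} applies. By \eqref{order}, each admissible vector has signal levels with $a^2\ge\ell$ and $b^2\ge\log m$. Hence $\omega(S,S')\le4W$. Let $\Xi=\sqrt{2K_S(R)}+\sqrt{2K_{S'}(R)}$. Then $\Xi\le\|\Pi_{U,R}X\Delta\|\le\|X\Delta_R\|\le\sqrt{2W}$, and so
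\[
\Xi+\gamma_0\sqrt W\le\|\Pi_{U,R}(z-z')\|<(1+\rho)\Xi+4\rho\sqrt W\le\Xi+6\rho\sqrt W .
\]
This is a contradiction. \qed

\subsection{Proof of Lemma~\ref{sep}}
\paragraph{Preliminary}
Let $(a,b)$ be signal levels for which $\beta'$ is admissible, and put $\varepsilon_0=\varepsilon/16$. Then $a^2\ge\ell$ and $b^2\ge\log m$. Moreover, for all $\alpha$ and all $r\in\mathcal R$,
\begin{align}
\sqrt{2\log(sd_\alpha)}+\sqrt{2\log k}&\le(1-4\varepsilon_0)\sqrt{\kappa_\alpha c_\alpha}\,a,\label{C1}\\
\sqrt{2H(r)}+\sqrt{2\log s}&\le(1-4\varepsilon_0)\sqrt{\cE(r)}.\label{C2}
\end{align}
We choose $\gamma$ small, then $\eta$ small, and then $L$ and $\ell$ large, all in terms of $(\delta,\varepsilon,\Lambda)$. Constants $C$ depend only on $(\delta,\Lambda)$. Constants in $O(\cdot)$ may also depend on $(\gamma,\eta)$. The \emph{mass} of $B\subseteq F$ is $\|\Delta_B\|^2$, which is at least $a^2|B|$.

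The cost functions come from descriptions. A \emph{description given $S$} is a finite sequence of choices. A choice is either a nonnegative integer $q$, at cost $q+1$, or an item from a finite menu, at cost the logarithm of the size of the menu. The menus, the stopping rule and the set described are determined by $X$, $S$ and the choices already made. Reading costs as negative log-probabilities shows that $\sum e^{-\mathrm{cost}}\le1$. We use four formats, two in each case below, and a first choice selects the format. Let $K_S(R)$ be the least cost of a description of $R$ given $S$, or $\infty$ if there is none.

Call $i\notin S$ \emph{shadowed} if $\|\Phi_{iS}\|>\eta$. Call a group \emph{familiar} if it meets $S$ or contains more than $s_0/\eta^2$ shadowed coordinates. By Lemma~\ref{count}(a), there are at most $2s$ familiar groups, and together they contain at most $k/\eta^2$ shadowed coordinates.

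Split $F$ into \emph{units}. Each element of $F$ in a familiar group is an element unit. Each nonempty set $F\cap G_j$ with $G_j$ unfamiliar is a group unit; it equals $S'\cap G_j$ and has mass at least $b^2$. Let $\nu$ be the number of units.

\paragraph{Case 1: $\nu\ge\gamma W/a^2$.}
Call a unit \emph{small} if its mass is at most $2a^2/\gamma$. There are at least $\gamma W/(2a^2)$ small units, and each has at most $2/\gamma$ elements. We build disjoint blocks $B\subseteq F$ one at a time. Each block receives a class $\theta$ and a vector $w_B$ supported on $B$, with $|(w_B)_i|\le|\Delta_i|$. Let $w^\theta$ be the sum of the vectors built so far in class $\theta$, and let $W'$ be the total mass of the blocks built so far.

\textbf{Step 1 (Choosing a unit).}
Let $Z$ consist of the existing blocks and of all $i\in F$ with $|(\Omega w^\theta)_i|>\eta a$ for some $\theta$. Then $|Z|\le CW'/(\eta a)^2$. Since $\sum_{i\in F}\|\Phi_{iZ}\|^2\le|Z|$, at most $|Z|/\eta^2$ elements $i\in F$ have $\|\Phi_{iZ}\|>\eta$. Hence there is a constant $\gamma_1>0$, of order $\gamma\eta^4$, with the following property. As long as $W'<\gamma_1W$, some small unit $V$ is disjoint from $Z$ and has $\|\Phi_{iZ}\|\le\eta$ for all $i\in V$. We build the next block from such a unit, and stop when $W'\ge\gamma_1W$.

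\textbf{Step 2 (Building the block).}
Start with $A=\emptyset$ and apply the following rules until neither applies.
\begin{itemize}
\item[(i)] If some $i\in V\setminus A$ has $\|\Phi_{iA}\|>\eta$, add $i$ to $A$.
\item[(ii)] Otherwise put $F_0=F\setminus(Z\cup A)$. If some $i\in V\setminus A$ has $\|\Phi_{iF_0}\|>\eta$, call $i$ a \emph{seed}. Add to $A$ both $i$ and the nonempty cluster in $F_0\setminus\{i\}$ given by Lemma~\ref{count}(c).
\end{itemize}
Put $B=V\cup A$, which is disjoint from $Z$. Let $V_2$ be the shadowed part of $V\setminus A$, let $V_1$ be the rest of $V\setminus A$, and let $V_3=A$. Then
\begin{equation}\label{rows}
\|\Phi_{iF}\|\le2\eta\quad(i\in V_2),\qquad\|\Phi_{iU}\|\le2\eta\quad(i\in V_1).
\end{equation}
Let $r=(|V_1|,|V_2|,\text{number of seeds})$. Since $|A|\ge2r_3$, we have $|r|\le|B|\le k$. Also $A=\emptyset$ when $r_3=0$. Define
\[
w_\alpha=\kappa_\alpha\Delta_{V_\alpha},\qquad w_B=w_1+w_2+w_3,\qquad Q_B=\langle w_B,\Delta\rangle=\sum_\alpha\kappa_\alpha\|\Delta_{V_\alpha}\|^2 .
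\]
For a group unit, $Q_B\ge\cE(r)$. For an element unit, $r$ consists of one atom, of some type $\alpha$, and $Q_B\ge\kappa_\alpha c_\alpha a^2$.

\textbf{Step 3 (The variance).}
By \eqref{rows}, $\|\Omega w_1-w_1\|=\|\Omega\Phi_{UU}w_1\|\le C\eta\gamma^{-1/2}\|w_1\|$ and $\|\Phi_{FF}w_2\|\le C\eta\gamma^{-1/2}\|w_2\|$. Applying \eqref{kant} to $w_2+w_3$, we obtain
\[
w_B^\top\Omega w_B\le\|w_1\|^2+\frac{\|w_2\|^2+(1+\delta)\|w_3\|^2}{1-\delta^2}+C\eta\gamma^{-1/2}\|w_B\|^2\le(1+C\eta\gamma^{-1/2})Q_B .
\]
Because $B\cap Z=\emptyset$, each existing class has $|w_B^\top\Omega w^\theta|\le\eta a\|\Delta_B\|_1\le C\eta Q_B$. Let $R$ be the union of the blocks in any one class, and let $Q$ be the sum of their $Q_B$. By induction, $(w^\theta)^\top\Omega w^\theta\le(1+C\eta\gamma^{-1/2})Q$. Therefore
\begin{equation}\label{signal}
\|\Pi_{U,R}X\Delta\|\ge\frac{\langle w^\theta,\Delta\rangle}{\{(w^\theta)^\top\Omega w^\theta\}^{1/2}}\ge(1-\varepsilon_0)\sqrt Q .
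\end{equation}

\textbf{Step 4 (The costs).}
Once the seeds are known, $A$ can be described at cost $O(|B|)$ without using $S$ or $S'$. Indeed, the rules are applied at most $2/\gamma$ times. By Lemma~\ref{count}(a), rule (i) chooses among at most $|A|/\eta^2$ coordinates in the group of $V$. By Lemma~\ref{count}(c), each cluster costs a constant times its size.

For an element unit of type $\alpha$, naming the element costs at most $\log(sd_\alpha)+O(1)$ given $S$, and at most $\log k+O(1)$ given $S'$. For a group unit, given $S$ we name the group, $V_1$, $V_2$ and the seeds. By \eqref{hfacts} this costs at most $H(r)+O(|B|)$. Given $S'$, we name the group at cost at most $\log s$. This determines $V$, and the seeds then cost $O(1)$.

If a group unit has $r\notin\mathcal R$, then $r=(0,1,0)$ and $s_0\le\Lambda\log(em)$. Given $S$, we then name the group among those that contain a shadowed coordinate. By Lemma~\ref{count}(b), the block costs at most $\log k+\eta s_0+O(1)$. Here $\eta s_0\le\eta\Lambda(1+b^2)\le C\eta Q_B$, so we can use \eqref{C1} with $\alpha=2$.

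Let $K_B$ and $K_B'$ be the costs of the block given $S$ and given $S'$. They include $O(1)$ for the format, for the kind of block, and for saying whether another block follows. Since $|B|\le CQ_B/\ell$, \eqref{C1} and \eqref{C2} give in all cases
\[
\sqrt{2K_B}+\sqrt{2K'_B}\le(1-3\varepsilon_0)\sqrt{Q_B}.
\]

\textbf{Step 5 (Choosing a class).}
Assign $B$ to the class $\theta=\lceil\varepsilon_0^{-1}\sqrt{2K_B/Q_B}\rceil$. Within that class,
\[
2K_B\le(\theta\varepsilon_0)^2Q_B,\qquad 2K_B'\le(1-2\varepsilon_0-\theta\varepsilon_0)^2Q_B,
\]
and $1-2\varepsilon_0-\theta\varepsilon_0\ge0$. Concatenating the descriptions gives $\sqrt{2K_S(R)}+\sqrt{2K_{S'}(R)}\le(1-2\varepsilon_0)\sqrt Q$. There are at most $2/\varepsilon_0$ classes, so one of them has $Q\ge(1-\delta)\varepsilon_0\gamma_1W/2$. With \eqref{signal}, this proves the lemma in Case 1.

\paragraph{Case 2: $\nu<\gamma W/a^2$.}
We take $R=F$. Naming the units gives
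\begin{equation}\label{rev}
K_{S'}(F)\le\nu\log k+O(\nu)\le\gamma W+O(W/\ell).
\end{equation}

\textbf{Step 1 (The energy).}
Let $\Gamma=X^\top(I-P_S)X$, and let $\Gamma^\circ$ be its off-diagonal part. Then $\|\Pi_{U,F}X\Delta\|^2=\Delta_F^\top\Gamma\Delta_F$. For $B\in\cS_{L-1}$ disjoint from $S$, the Schur complement $\Gamma_{BB}$ has spectrum in $[1-\delta,1+\delta]$, and $\|\Gamma^\circ_{BB}\|\le2$. By \eqref{kant}, $\Gamma_{ii}\ge1-\delta^2$ for $i\notin S$. If such an $i$ is not shadowed, then $\Gamma_{ii}\ge1-\eta^2/(1-\delta)$.

Put $f=|F|\le W/\ell$, $\mu=\eta\sqrt{W/f}$ and $N=\lceil\eta^{-2}\rceil$. Round $\Delta_F$ towards zero to a vector $v\in\mu\mathbb Z^p$. Then $\|v-\Delta_F\|\le\eta\sqrt W$ and $\|v/\mu\|_1\le f/\eta$. Define $A_0=\emptyset$ and
\[
A_{l+1}=A_l\cup\{i\in F:\ |(\Gamma^\circ v)_i|\vee|(\Gamma^\circ v_{A_l})_i|>\mu\}.
\]
Some $l<N$ has $\|v_{A_{l+1}\setminus A_l}\|\le\eta\sqrt W$. Put $A=A_l$. We have
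\[
v^\top\Gamma v=v_A^\top\Gamma v_A+\sum_{i\in F\setminus A}\Gamma_{ii}v_i^2+v_{F\setminus A}^\top\Gamma^\circ(v+v_A).
\]
In absolute value, the coordinates outside $A_{l+1}$ contribute at most $2\mu\|v\|_1\le2\eta W$ to the last term, and those in $A_{l+1}\setminus A_l$ contribute at most $4\eta W$. Let $F_2$ be the shadowed part of $F\setminus A$, let $F_1$ be the rest of $F\setminus A$, and let $F_3=A$. It follows that
\begin{equation}\label{en}
\|\Pi_{U,F}X\Delta\|^2\ge Q-C\eta W,\qquad Q:=\sum_\alpha\kappa_\alpha\|\Delta_{F_\alpha}\|^2\ge(1-\delta)W .
\end{equation}

\textbf{Step 2 (Half of $A$ is almost free).}
The idea of locating part of a set from the rest is in the spirit of the encoding method of \cite{KlW}. Give the elements of $F$ independent uniform labels in $[N]$. For $u\in\{v,v_{A_1},\dots,v_{A_N}\}$, let $u^{(q)}$ be the restriction of $u$ to the elements with label $q$. Say that $q$ \emph{announces} $i$ if $|(\Gamma^\circ u^{(q)})_i|>\mu/N$ for some such $u$.

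Every $i\in A$ is announced by at least one label. The set of labels that announce $i$ does not depend on the label of $i$, because $\Gamma^\circ_{ii}=0$. Its law is invariant under permutations of $[N]$. Hence, with probability at least $(N-1)/(2N)$, the element $i$ is announced by a label smaller than its own. In that case call $i$ \emph{free}. If $q_j$ counts the elements of $A\cap G_j$ that are not free, then
\begin{equation}\label{half}
\mathbf Eq_j\le\tfrac12(1+1/N)\,|A\cap G_j| .
\end{equation}
In the groups that meet $F$, a pair $(u,q)$ announces at most $4fN^2/\eta^2$ coordinates outside $S$. Otherwise, for $L$ large, a set of $\lfloor4fN^2/\eta^2\rfloor+1$ of them, together with $F$, would violate $\|\Gamma^\circ_{BB}\|\le2$. So only $O(f)$ coordinates outside $S$ in these groups are announced at all.

\textbf{Step 3 (The cost given $S$).}
First name the element units and the unfamiliar groups that meet $F$. In each of these groups, name the elements of $F_1$, those of $F_2$, and those of $A$ that are not free. Give the labels of all named elements. Then, for $q=1,\dots,N$, do two things. Name the remaining elements with label $q$, as a subset of the coordinates in the named groups that are announced by smaller labels. For every element with label $q$, give the integer $v_i/\mu$ and its membership in $A_1,\dots,A_N$. These data determine which coordinates $q$ announces, so the description is valid.

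Let $j$ range over the group units. By \eqref{hfacts},
\[
K_S(F)\le\nu\ell+\sum_j\bigl\{\log m+h(d,|F_1\cap G_j|)+h(s_0,|F_2\cap G_j|)+h(d,q_j)\bigr\}+O(f).
\]
Put $r^j=(|F_1\cap G_j|,\,|F_2\cap G_j|,\,\lfloor|A\cap G_j|/2\rfloor+1)$. Averaging over the labels, and using \eqref{half} with the concavity and subadditivity of $h$, gives
\[
K_S(F)\le\sum_jH(r^j)+C\ell(\nu+f/N)+O(f).
\]
If $Q_j$ is the contribution of $G_j$ to $Q$, then $\cE(r^j)\le Q_j+2a^2$. Also $|r^j|\le k+2$. Deleting at most two atoms, while keeping one of type 3, therefore yields a pattern in $\mathcal R$. This deletion does not increase $\cE$, and it lowers $H$ by at most $4\ell$. Now \eqref{C2} gives
\[
2K_S(F)\le(1-4\varepsilon_0)^2Q+C(\gamma+\eta)W+O(W/\ell).
\]
By this bound and \eqref{rev}, $\sqrt{2K_S(F)}+\sqrt{2K_{S'}(F)}\le(1-3\varepsilon_0)\sqrt Q$. By \eqref{en}, $\|\Pi_{U,F}X\Delta\|\ge(1-\varepsilon_0)\sqrt Q$. This proves the lemma in Case 2. \qed

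\section{Proof of the minimax lower bounds}\label{appB}
We return to the original scaling. We use the following fact \cite[Theorem II.13]{DS}. For $q\le N$, the singular values of an $N\times q$ standard Gaussian matrix lie within $\sqrt q+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$.

\begin{lemma}\label{prior}
Consider the vectors $\beta^0+\sum_{l=1}^Kv_l$ with $v_l\in\{0\}\cup\mathcal V_l$ and $|\mathcal V_l|=M$. Suppose that they belong to $\Theta_{a,b}$ and that different choices have different supports. Let $t_1=\sqrt{2\log(KM)}+\sqrt{2\log K}\to\infty$, and let $\rho=(1-\varepsilon_1)t_1$ with $\varepsilon_1\in(0,1)$ fixed. Suppose that the Gram matrix of the nonzero vectors $Xv_l/\sigma$ is $\rho^2(I+o(1))$ in spectral norm, uniformly over the choices. Then the minimax probability of error tends to one.
\end{lemma}
\begin{proof}
Let the $v_l$ be independent, equal to zero with probability $w$, and otherwise uniform on $\mathcal V_l$. With probability at least $1-2w$, at least $K/2$ of them are nonzero. Condition on such a draw. Replacing a nonzero $v_l$ by zero changes the log-posterior by at least
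\[
\log(wM)+g_l-(1+o(1))\rho^2/2,\qquad g_l=-\langle\xi,Xv_l\rangle/\sigma .
\]
In law, $(g_l)$ is the sum of a vector of independent $N(0,(1-o(1))\rho^2)$ variables and an independent Gaussian vector with variances $o(\rho^2)$. Thus $\max_lg_l\ge\rho\sqrt{2\log K}-o_P(t_1^2)$. Moreover,
\[
\log M+\rho\sqrt{2\log K}-\frac{\rho^2}2=(t_1-\rho)\Bigl(\frac{t_1+\rho}2-\sqrt{2\log K}\Bigr)\ge\frac{(t_1-\rho)\rho}2 .
\]
So the true support fails to maximize the posterior with probability at least $1-2w-o(1)$. The posterior mode is the Bayes rule, and $w>0$ is arbitrary.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}
By passing to subsequences, we may assume that $n^*$ is attained either by one fixed type $\alpha$ in $n_e$, or by a pattern $r$ in $n_g$. Write $n^*=\sigma^2t^2/\cE$, where $t^2$ and $\cE$ are the numerator and denominator of that term in \eqref{nstar}. Since $n^*\ge2\sigma^2\ell/a^2$, we have $t\to\infty$. In the second case we also have
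\begin{equation}\label{rsmall}
|r|\,\ell=O(t^2).
\end{equation}

\paragraph{The design.}
Fix $\delta'<\delta$ close to $\delta$, and let $\kappa'_\alpha$ be the value of $\kappa_\alpha$ at $\delta'$. Let $\mathbf e_i$ be the standard basis of $\mathbb R^p$. Below we designate some coordinates as \emph{anchors}, and place disjoint atoms on other coordinates. Define $\bar X\in\mathbb R^{p\times p}$ by $\bar X_i=\mathbf e_i$, except as specified in this list.
\begin{itemize}
\item A type 1 atom is a coordinate $i$. Its direction is $\mathbf e_i$.
\item A type 2 atom is a coordinate $i$ with $\bar X_i=\delta'u_i+\sqrt{1-\delta'^2}\,\mathbf e_i$, where $u_i$ is a unit vector supported on the anchors. Its direction is $\mathbf e_i-\delta'u_i$.
\item A type 3 atom is a pair $(i,i')$ in one group, with $\bar X_{i'}=\delta'\mathbf e_i+\sqrt{1-\delta'^2}\,\mathbf e_{i'}$. Its direction is $(\mathbf e_i-\mathbf e_{i'})/\sqrt2$.
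\end{itemize}
The matrix $\bar X$ maps the directions to orthogonal vectors with squared norms $\kappa'_\alpha$. We will ensure that the $u_i$ belonging to any $Ls$ groups have Gram matrix $I+o(1)$. Then, on each set in $\cS_L$, the Gram matrix of $\bar X$ has spectrum within $\delta'+o(1)$ of one.

By \eqref{rich}, $Lk+\log|\cS_L|=o(n)$. A union bound shows that some realization $\Psi$ of an $n\times p$ Gaussian matrix satisfies $\|\Psi\bar Xu\|^2=(1+o(1))n\|\bar Xu\|^2$, uniformly over $u$ with support in $\cS_L$. Let $X$ be $\Psi\bar X$ with its columns rescaled to norm $\sqrt n$. The scaling factors are $1+o(1)$ and $\bar X$ is well conditioned on $\cS_L$, so the same relation holds for $X$. Hence $X\in\cX(L,\delta)$ for large $n$.

In each construction, $\beta^0$ is supported on the anchors. It is taken so large that every anchor coefficient has magnitude at least $b$, whatever the $v_l$ are.

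\paragraph{The element-wise term.}
For $\alpha\in\{1,3\}$, put one anchor and $\lfloor(d-1)/2\rfloor$ atoms of type $\alpha$ in each of $s$ groups. Form $K=s\lfloor(s_0-1)/2\rfloor$ disjoint batches of $M$ atoms, with $M$ as large as possible. For $\alpha=2$, put $\lfloor s_0/2\rfloor$ anchors and equally many type 2 atoms in each of $s$ groups. Take the $u_i$ to be distinct basis vectors, and let each atom be a batch.

Let $\mathcal V_l$ consist of the directions in batch $l$, multiplied by $\sqrt{c_\alpha}\,a$. All the resulting parameters lie in $\Theta_{a,b}$. Since $K\asymp k$ and $KM\asymp sd_\alpha$, we have $t_1\ge t-O(1)$.

\paragraph{The group-wise term.}
Suppose first that $s_0\le\Lambda\log(em)$. By \eqref{hfacts} and \eqref{rsmall}, $h(s_0,r_2)\le\sqrt{s_0r_2}=o(t^2)$. We remove the type 2 atoms from $r$ as follows. If $r_3\ge1$, set $r_2=0$. If $r_3=0<r_2$, then $r_1+r_2\ge2$, because $(0,1,0)\notin\mathcal R$; replace $r$ by $((r_1-1)_+,0,1)$. Neither change increases $|r|$ or $\cE(r)$, since the mass of the removed atoms can be moved to type 3. The entropy falls by at most $o(t^2)$. In this regime we use no anchors, and we set $\vartheta=0$ and $D_2=0$.

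Suppose instead that $s_0/\log(em)\to\infty$. Fix a small $\vartheta>0$, put $\lfloor\vartheta s_0\rfloor$ anchors in each of the first $\lfloor s/2\rfloor$ groups, and set $D_2=\lceil s_0/\ell\rceil$.

In both regimes, put $D_\alpha$ atoms of type $\alpha$ in each of the last $m-\lfloor s/2\rfloor$ groups, where $D_1=D_3=\lfloor d/4\rfloor$. In the second regime, the number of anchors is of order $k$, while $Ls(D_2+\log m)=o(k)$. By a union bound, normalized independent Gaussian vectors $u_i$ then have the required Gram matrices with probability tending to one.

Put $r'_\alpha=\lceil(1-2\vartheta)r_\alpha\rceil\wedge D_\alpha$. The same types occur in $r'$ as in $r$, so $\cE(r')\le\cE$. For positive integers $D$ and $x$ we have $\log\binom D{x\wedge D}\ge h(D,x)-x$. Together with concavity, \eqref{hfacts} and \eqref{rsmall}, this gives
\[
\sum_\alpha\log\binom{D_\alpha}{r'_\alpha}\ge(1-2\vartheta)\sum_\alpha h(d_\alpha,r_\alpha)-O(|r|\log\ell),\qquad|r|\log\ell=o(t^2).
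\]
From the last $m-\lfloor s/2\rfloor$ groups, form $K=1\vee\lfloor s/(2|r'|)\rfloor$ disjoint batches of equal, maximal size. Let $x$ attain $\cE(r')$. An element of $\mathcal V_l$ is obtained by choosing a group in batch $l$, choosing $r'_\alpha$ of its atoms of each type, and summing their directions with coefficients $\sqrt{x_\alpha/r'_\alpha}$.

For large $n$, the resulting parameters have at most $s$ nonzero groups and at most $k$ nonzero entries, and so lie in $\Theta_{a,b}$. We have $K\ge s/(4|r|)$ and $KM\ge\frac m4\prod_\alpha\binom{D_\alpha}{r'_\alpha}$. Therefore $t_1\ge(1-2\vartheta-o(1))t$.

\paragraph{Conclusion.}
In each construction, different choices give different supports. All $v\in\bigcup_l\mathcal V_l$ have the same value of $\|\bar Xv\|^2$, and
\[
n\|\bar Xv\|^2/\sigma^2\le(1-\varepsilon)\,t^2\max_\alpha(\kappa'_\alpha/\kappa_\alpha)\le(1-\varepsilon/4)^2t_1^2
\]
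for large $n$, provided that $\delta-\delta'$ and $\vartheta$ are small enough. Multiply all these vectors by a common factor, at least one, to make the two ends equal, and choose $\beta^0$ afterwards. This preserves the signal constraints. Lemma~\ref{prior} now applies with $\varepsilon_1=\varepsilon/4$. \qed

\section{Auxiliary lemmas for the oracle properties}\label{appC}
\begin{lemma}\label{top}
Let $x$ have support in $\cS_2$, let $\tau,M\ge1$ be integers, and let $L\ge M+2$. There is a set $T=\Top_M(x,\tau)$ of at most $M\tau$ coordinates such that $\|(\Phi x)_T\|\le\|x\|$ and
\[
\|(\Phi x)_{F\setminus T}\|^2\le\|x\|^2/M\quad\text{for every }F\in\cS_1\text{ with }|F|\le\tau .
\]
\end{lemma}
\begin{proof}
Choose disjoint sets $B_1,\dots,B_M\in\cS_1$ of size at most $\tau$ successively, each maximizing $\|(\Phi x)_{B_l}\|$. Let $T$ be their union. DSRIP gives the first bound. The set $F\setminus T$ was available at every step, so $\|(\Phi x)_{F\setminus T}\|\le\min_l\|(\Phi x)_{B_l}\|$.
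\end{proof}

\begin{lemma}\label{count}
Let $\eta\in(0,1)$, and let $L$ be large enough in terms of $\eta$. Constants in $O(\cdot)$ depend only on $\eta$.
\begin{itemize}
\item[(a)] For $A\in\cS_1$, any $2s$ groups contain at most $|A|/\eta^2$ coordinates $i\notin A$ with $\|\Phi_{iA}\|>\eta$.
\item[(b)] For $S\in\cS_1$, only $O(se^{\eta s_0})$ groups contain a coordinate $i\notin S$ with $\|\Phi_{iS}\|>\eta$.
\item[(c)] If $F_0\in\cS_1$ and $\|\Phi_{iF_0}\|>\eta$, there is a nonempty \emph{cluster} $B\subseteq F_0\setminus\{i\}$ that can be described from $X$ and $i$ at cost $O(|B|)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Otherwise take a set $B$ of $\lfloor|A|/\eta^2\rfloor+1$ such coordinates. Then $A\cup B\in\cS_L$, so $\eta^2|B|<\sum_{i\in B}\|\Phi_{iA}\|^2\le|A|\,\|\Phi_{BA}\|^2\le|A|$. This is a contradiction.

(b) Suppose that there are $m'$ such groups. Choose one such coordinate $i_j$ in each, and put $u_j=\Phi_{i_jS}^\top$. Let $g\sim N(0,I_{|S|})$ and $x=\sqrt{\eta s_0}$. Consider the event that the component of $g$ along $u_j$ lies in $[x,x+1]$ and the orthogonal component has squared norm at most $2k$. It has probability at least $e^{-x^2}/14$. On it, $\langle u_j,g\rangle^2\ge\eta^3s_0$ and $\|g\|^2\le6k$. Put $L'=\lceil7/\eta^3\rceil$. If $m'\ge14L'se^{x^2}$, some $g$ lies in $L's$ of these events. Summing over them gives $\sum_j\langle u_j,g\rangle^2\ge7k>\|g\|^2$. This contradicts DSRIP when $L>L'$.

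(c) Take $M=\lceil2/\eta^2\rceil$. List the elements $i'$ of $\Top_M(\mathbf e_i,k)\setminus\{i\}$ in decreasing order of the weight $\Phi_{ii'}^2$. By Lemma~\ref{top}, the total weight is at most one, and the listed elements of $F_0$ have weight more than $\eta^2/2$. By summation by parts, some initial segment of length $q\ge1$ contains at least $\eta^2q/2$ elements of $F_0$. Let $B$ consist of these elements. Naming $q$ and a subset of the segment costs $O(q)=O(|B|)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{noise}]
Here $C$ depends only on $\delta$, and $\rho'$ is small in terms of $(\rho,\delta)$. Choose integers $N$ and $M$ with $\delta^N+\{(1-\delta)\sqrt M\}^{-1}\le\rho'$. For each $R$, fix a $\rho'$-net $\mathcal W_R$ of the unit vectors supported on $R$, of size at most $(3/\rho')^{|R|}$.

Fix $S'$ and $R$. Put $F=S'\setminus S$, $\tau=|S\triangle S'|$ and $\omega=\omega(S,S')\ge\tau\ell$. The vectors $y_w=X\Omega w/\|X\Omega w\|$, $w\in\mathcal W_R$, form a $C\rho'$-net of the unit sphere in the range of $\Pi_{U,R}$. Hence
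\begin{equation}\label{net}
\|\Pi_{U,R}\xi\|\le(1-C\rho')^{-1}\max_{w\in\mathcal W_R}\langle y_w,\xi\rangle .
\end{equation}

We approximate $\Omega w$ by a pruned Neumann series. Put
\[
x_0=w,\qquad F_q=F\cap\Top_M(x_q,\tau),\qquad x_{q+1}=-(\Phi x_q)_{S\cup F_q},\qquad\tilde u=\sum_{q<N}x_q .
\]
All $x_q$ are supported on $U$, and $\|x_q\|\le\delta^q$. Lemma~\ref{top} gives $\|x_{q+1}+\Phi_{UU}x_q\|\le\delta^q/\sqrt M$. Telescoping gives $\|(I+\Phi_{UU})\tilde u-w\|\le\rho'$. Thus $\tilde y_w=X\tilde u/\|X\tilde u\|$ satisfies $\|\tilde y_w-y_w\|\le C\rho'$.

Given $(S,R,\tau)$, the vector $\tilde y_w$ depends only on $w$ and $F_0,\dots,F_{N-1}$. Each $F_q$ is a subset of a set of size at most $M\tau$ that is determined by the earlier choices. So, as $S'$ and $w$ vary, $\tilde y_w$ takes at most $e^{C'\tau}$ values, where $C'=C'(\rho',\delta)$. Put $c_0=\rho^2/200$ and take a union bound over $R$, $\tau$ and these values. For large $\ell$, with probability at least $1-e^{-c_0\ell}$, all of them satisfy
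\[
\langle\tilde y_w,\xi\rangle\le\sqrt{2\{K_S(R)+(C'+1)\tau+c_0\ell\}}\le\sqrt{2K_S(R)}+\tfrac\rho8\sqrt\omega .
\]

It remains to bound the approximation errors. For each $S'$ and large $\ell$, there are at most $(6/\rho')^\tau\le e^\omega$ pairs $(R,w)$. For each pair, the bound $\langle y_w-\tilde y_w,\xi\rangle\le C\rho'\sqrt{6\omega}$ fails with probability at most $e^{-3\omega}$. By \eqref{sum} with $y=\ell$ and $T=S\triangle S'$, the total failure probability is at most $e^{-\ell}\sum_{S'}e^{-\omega}\le16e^{-\ell}$. Inserting the two bounds in \eqref{net} proves the lemma.
\end{proof}

\end{document}
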